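# Optimal Choice of Totals for Augmenting Online Knapsack Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which totals an online knapsack algorithm should ask for. When value-to-weight ratios lie in $[L,U]$, knowing the total weight gives the competitive ratio $c$ that solves $\Lambda(c)=U/L$, where $\Lambda(c)=1+(c-1)e^c$ (Wu, Bao, and Zhou 2025). However, the total weight is only one of the sums $\sum_i w_i\,g(v_i/w_i)$. We let the algorithm choose arbitrary functions $g$ and learn these sums exactly before the first arrival, in adaptive rounds of $k_1,\dots,k_r$ sums. Items are divisible or infinitesimal, and their total weight has no prior bound.

Let $N=\prod_t(k_t+1)$. We first propose the Fixed Totals Algorithm (FTA), whose ratio solves $e^{c-1}\Lambda(c)^{N-1}=U/L$, and prove that it is optimal when the functions are chosen deterministically. We then propose the Random Totals Algorithm (RTA), whose ratio is given by a delay differential equation, and prove that it is optimal among all algorithms against an oblivious adversary. With a single total and $U/L\to\infty$, the two ratios are asymptotically one half and one third of the ratio obtained from the total weight. In contrast, adding the total value and finitely many higher moments to the total weight gives no worst-case improvement.

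## Introduction

In the online knapsack problem, items with values $v_i$ and weights $w_i$ are offered one at a time to a knapsack of capacity 1, and each decision is final. If the items are small and their *densities* $p_i=v_i/w_i$ lie in $[L,U]$, the classical online knapsack algorithm (OKA) attains the optimal competitive ratio $\ln(U/L)+1$ (Zhou, Chakrabarty, and Lukose 2008). Wu, Bao, and Zhou (2025) supply one extra number, the total weight. Their Known Weight Algorithm (KWA) has ratio $c_W=\mathcal W(\frac{U-L}{eL})+1$, where $\mathcal W$ is the Lambert function. Equivalently,

$$\Lambda(c_W)=U/L,\qquad \Lambda(c)\triangleq 1+(c-1)e^c. \tag{1}$$

KWA is worst-case optimal for that number, but the number itself was a choice. Whoever can add up the weights can often add up something else.

1. A carrier can ask its depots for the total tonnage waiting. It could instead ask for the total freight value, or for the tonnage paying more than a given rate. Each depot reports one number, and the reports are added.
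2. A cloud provider may run a few aggregate queries on a batch of requests before the batch is streamed to it. It can choose later queries after seeing earlier answers.

This leads to our central question: *among all totals $\sum_i w_i g(p_i)$, which are the best to know, and how much are they worth?* Counting bits does not settle it, because each answer is an exact real number and $g$ may be discontinuous or range over many orders of magnitude. We answer the question for exact totals requested before the first arrival, divisible or infinitesimal items, and unrestricted total weight. Suppose the totals are requested in rounds of sizes $k_1,\dots,k_r$, and let $N=\prod_t(k_t+1)$.

We first introduce the Ladder Algorithm (LA), which only asks how much weight lies above certain densities. It solves the offline problem exactly after the densities are rounded down to $2N-1$ chosen values. Our main technical result is the converse: no algorithm, whatever totals it requests, has a better competitive ratio than the best random choice of these $2N-1$ values.

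Next, we optimize the values when the totals are chosen deterministically. The Fixed Totals Algorithm (FTA) attains the optimal ratio $c_F$, where $e^{c_F-1}\Lambda(c_F)^{N-1}=U/L$. For one total, $N=2$, and comparison with (1) shows that the total weight is never an optimal choice. The weight of the items with density at least $Le^{c_F-1}$ is an optimal one. We also show that the total weight, the total value, and finitely many higher moments together give only $c_W$.

Finally, we choose the totals at random. The Random Totals Algorithm (RTA) attains the optimal ratio $c_R$ against an oblivious adversary. With one total and $U/L\to\infty$,

$$c_W\sim\ln\frac UL,\qquad c_F\sim\frac12\ln\frac UL,\qquad c_R\sim\frac13\ln\frac UL .$$

## Literature Review

The closest work is Wu, Bao, and Zhou (2025). We reuse their fill-up rule and their threshold function, and our hard instances rise and fall repeatedly, as theirs do. El-Yaniv et al. (2001) solve one-way trading with known and unknown horizons, and relate fractional trading to random reservation prices. We use this relation throughout. Wang et al. (2025) add rate limits, and obtain the ratio $c_W$ when the end of trading is announced just in time. In these works the side information is prescribed, whereas we optimize over it.

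### Online Algorithms with Richer Side Information

Im et al. (2021) assume bounds on the weight at every density. Daneshvaramoli et al. (2025) predict the smallest density in the offline solution. Given an interval $[a,b]$ containing it, they obtain the optimal ratio $2+\ln(b/a)$. This statistic is not additive over items.

Böckenhauer et al. (2014) study knapsack with advice bits. Clemente et al. (2016) show that $b$ bits give the optimal deterministic ratio $(U/L)^{1/(2^b+1)}$ for online search. Angelopoulos, Kamali, and Zhang (2022) consider comparison queries with errors. Our search for a density range follows these last two papers, but lower bounds for binary answers do not apply to real-valued totals.

Two further ideas are borrowed. Sampling an increasing function at randomly shifted integers is standard in online bidding (Chrobak et al. 2008). Hiding a small quantity under much wider uniform noise is known in cryptography as smudging (Asharov et al. 2012).

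## Problem Formulation

Let $0<L<U$. An instance $I$ is a finite sequence of items with weights $w_i>0$ and densities $p_i\in[L,U]$. Neither its length nor a bound on its total weight is given. The offline problem is

$$\max\sum_i p_iw_ix_i\quad\text{s.t.}\quad\sum_i w_ix_i\le1,\quad x_i\in[0,1], \tag{2}$$

and its value is $\mathrm{OPT}(I)$. An online algorithm fixes $x_i$ when item $i$ arrives.

For any function $g:[L,U]\to\mathbb R$, the *total* of $g$ is $\sum_i w_ig(p_i)$. Thus $g=1$ gives the total weight and $g(p)=p$ gives the total value. Before the first arrival there are $r\ge1$ rounds. In round $t$, the algorithm names $k_t\ge1$ functions, which may depend on earlier answers, and receives their exact totals. Put

$$K=\sum_t k_t,\qquad N=\prod_t(k_t+1).$$

So $k$ simultaneous totals have $N=k+1$, and $k$ fully adaptive totals have $N=2^k$.

Algorithms may be randomized, and the instance is chosen without seeing their coins. An algorithm is *$c$-competitive* if $\mathrm{OPT}(I)\le c\,\mathbb E[\mathrm{ALG}(I)]$ for all $I$. It uses *fixed totals* if the functions it names depend only on earlier answers. Its acceptance decisions may still be random. We assume that algorithms are defined for all real answers, and are measurable when the densities are restricted to a finite set.

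**Indivisible items.** Our results carry over to the 0–1 problem up to an additive term that vanishes with $w_{\max}=\max_i w_i$. The lower bounds hold for arbitrarily small items. For the upper bounds we convert a fractional algorithm into an integral one, in the spirit of Daneshvaramoli et al. (2025). Divide $[L,U]$ into $b$ equal buckets. Accept an item if this keeps the accepted weight in its bucket at most that of the fractional algorithm. Each bucket's deficit stays below $w_{\max}$, so the loss is at most $(U-L)/b+bUw_{\max}$. Take $b$ of order $w_{\max}^{-1/2}$.

## Ladder Algorithm (LA)

A *ladder* $S$ consists of $2N-1$ *rungs* $L\le s_1\le\dots\le s_{2N-1}\le U$. Let $\lfloor p\rfloor_S$ be the largest rung that is at most $p$, or 0 if there is none.

The even rungs determine the totals. For $1\le j<N$, let $\tau_j=s_{2j}$, and let $W_j$ be the total of $g(p)=\mathbf 1\{p\ge\tau_j\}$. In Algorithm 1 we use the conventions $\tau_0=0$, $W_0=\infty$, $\tau_N=\infty$, and $W_N=0$.

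**Algorithm 1: Ladder Algorithm (LA)**

1. Find $j$ with $W_j\ge1>W_{j+1}$. To do so, start from the index range $[0,N]$. In round $t$, cut the current range into $k_t+1$ equal parts, request $W$ at the cuts, and keep the part in which $W$ falls below 1.
2. Set $\kappa=1-W_{j+1}$ and $\omega=W_j-W_{j+1}$.
3. For each arriving item $i$:
   - If $p_i\ge\tau_{j+1}$, accept it. If $p_i<\tau_j$, reject it.
   - Otherwise call it *critical*, and set $\omega\leftarrow\omega-w_i$. Accept weight $\min(w_i,\kappa)$ if $p_i\ge s_{2j+1}$, and weight $(\kappa-\omega)^+$ if not. Subtract the accepted weight from $\kappa$.

Here $\kappa$ is the capacity left for critical items. For $j\ge1$, $\omega$ is the critical weight still to come. The odd rung acts as a reservation price, and the amount $(\kappa-\omega)^+$ is the fill-up rule of KWA.

### Competitive Analysis of LA

Call a random ladder *$c$-accurate* if

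$$\mathbb E\lfloor p\rfloor_S\ge p/c\qquad\text{for all }p\in[L,U]. \tag{3}$$

**Lemma 1 (Sufficiency).** *LA with a $c$-accurate random ladder is $c$-competitive.*

**Lemma 2 (Necessity).** *Suppose that some algorithm is $c$-competitive, even if only on instances whose items each weigh at most a given $w>0$. Then a $c'$-accurate random ladder exists for every $c'>c$. If the algorithm uses fixed totals, the even rungs can be taken to be non-random.*

All proofs are in the Appendix. For Lemma 2, we give the different densities weights of widely separated random magnitudes. After Gaussian elimination, each total is dominated by one density, which is either abundant or present only in traces. The total then tells the algorithm which case holds and, in the abundant case, when that density is about to run out. The answers therefore separate the instances into at most $N$ classes. Each class contributes one reservation price, and at most $N-1$ of them also contribute a fill-up price.

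## Fixed Totals Algorithm (FTA)

Let $c_F>1$ be the unique solution of

$$e^{c-1}\Lambda(c)^{N-1}=U/L. \tag{4}$$

With $c=c_F$, set $\tau_j=Le^{c-1}\Lambda(c)^{j-1}$. Draw $u$ uniformly from $[0,1]$, and let

$$s_1=L\max(1,e^{cu-1}),\qquad s_{2j}=\tau_j,\qquad s_{2j+1}=\tau_j\big(1+(c-1)e^{cu}\big) \tag{5}$$

for $1\le j<N$. The first rung follows the threshold function of OKA, and the other odd rungs follow scaled copies of that of KWA. The requested totals do not depend on $u$. FTA makes the average over $u$ of the decisions of LA, so it is deterministic.

### Competitive Analysis of FTA

**Theorem 1 (Competitive Ratio Upper Bound).** *FTA is $c_F$-competitive.*

**Theorem 2 (Optimality).** *No algorithm with fixed totals has a competitive ratio below $c_F$, even if its acceptance decisions are randomized.*

The natural candidates for further totals are the moments of the density. In the worst case they add nothing to the total weight.

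**Theorem 3 (Moments).** *Fix $k\ge1$, and suppose that the algorithm is given exactly the totals $\sum_i w_ip_i^d$ for $d=0,\dots,k-1$. Over instances of unrestricted total weight, the optimal deterministic and randomized competitive ratios both equal $c_W$.*

## Random Totals Algorithm (RTA)

FTA has slack in (3) just above each $\tau_j$. Random totals spread this slack over all densities. For $c\ge1$, let $\phi_c(t)=0$ for $t<0$, and let

$$\phi_c(t)=\max\Big\{L,\ c\int_{t-1}^t\phi_c(z)\,dz\Big\}\qquad(t\ge0). \tag{6}$$

On $[0,1]$ this is the OKA threshold function $L\max(1,e^{ct-1})$. Beyond 1 it continues by the delay equation $\phi_c'(t)=c(\phi_c(t)-\phi_c(t-1))$. Define $c_R$ as the solution of

$$\phi_c(2N-1)=U. \tag{7}$$

RTA draws $u$ uniformly from $[0,1]$ and runs LA with $s_i=\phi_{c_R}(i-1+u)$.

### Competitive Analysis of RTA

**Theorem 4 (Competitive Ratio Upper Bound).** *Equation (7) has a unique solution $c_R>1$, and RTA is $c_R$-competitive against an oblivious adversary.*

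**Theorem 5 (Optimality).** *No algorithm that requests totals in rounds of sizes $k_1,\dots,k_r$ before the first arrival has a competitive ratio below $c_R$.*

The ratio of OKA solves $\phi_c(1)=U$. Thus each simultaneous total moves this boundary condition two units to the right.

**Theorem 6 (Growth Rates).** *Let $\theta=U/L$. For fixed $N$ and $\theta\to\infty$,*

$$c_W\sim\ln\theta,\qquad c_F\sim\frac{\ln\theta}{N},\qquad c_R\sim\frac{\ln\theta}{2N-1}.$$

*For fixed $\theta$ and $N\to\infty$,*

$$c_F-1\sim\frac{\ln\theta}{eN},\qquad c_R-1\sim\frac{\ln\theta}{4N}.$$

In particular, for fixed $\theta$, a ratio of $1+\varepsilon$ takes $\Theta(1/\varepsilon)$ simultaneous totals or $\log_2(1/\varepsilon)+O(1)$ fully adaptive ones.

## Conclusion

We determined the optimal competitive ratio for every number and arrangement of exact totals requested in advance. Weights above thresholds are optimal among all totals, and random thresholds are asymptotically better than fixed ones. Our lower bounds use instances of very large total weight, and a prior bound on that weight may allow smaller ratios. That setting remains open, as do noisy totals and totals requested after arrivals have begun.

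# Appendix

## Complete Proof for LA

### Proof of Lemma 1

The invariant $0\le\kappa\le\omega$ holds initially and is preserved. It implies that every accepted amount is at most the item's weight, and that the solution is feasible. If $j\ge1$, then $\omega$ ends at 0, so the knapsack ends full.

Call a critical item *good* if $p_i\ge s_{2j+1}$, and *cheap* otherwise. Suppose that some cheap weight is accepted. Just before this, $\kappa>0$, so all earlier good items were accepted whole. Just after it, $\kappa=\omega$, so all later critical items are accepted whole.

Now give item $i$ the rounded density $\lfloor p_i\rfloor_S$. There are three cases.

- Some good item is not accepted whole. Then the knapsack is full, it contains only rounded densities at least $s_{2j+1}$, and it contains every item of larger rounded density.
- All good items are accepted whole and $j\ge1$. Then the same statement holds with $\tau_j$ in place of $s_{2j+1}$.
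- All good items are accepted whole and $j=0$. Then every item of positive rounded density is accepted.

In each case, LA is optimal for the rounded instance. If $x^*$ solves (2), it follows that $\mathrm{LA}(I)\ge\sum_i\lfloor p_i\rfloor_Sw_ix_i^*$. Take expectations and apply (3). ∎

### Proof of Lemma 2

Fix a grid $L=q_1<\dots<q_m=U$ and $\varepsilon\in(0,1)$, and put $q_0=0$. We construct a random ladder with

$$\mathbb E\lfloor q_J\rfloor_S\ge q_J/c-2\varepsilon U\qquad(J=1,\dots,m). \tag{8}$$

Since $\lfloor p\rfloor_S$ is nondecreasing in $p$, a fine grid and a small $\varepsilon$ then give $c'$-accuracy. In this proof, $i$ indexes grid points, which we call *levels*.

**Step 1: Random instances.** Let $\rho\in(0,1/8)$ and an integer $B$ be chosen later. Put

$$\eta=\frac{\rho^{m+1}}{3m},\qquad Q=\frac2{\eta^2},\qquad \delta=Q^{-B}.$$

Draw the following *scales* independently.

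- Each $\delta_i$ is uniform on $\{Q^{-1},\dots,Q^{-B}\}$.
- For $i=m,\dots,1$, let $\bar M_i$ be the largest possible value of $\max(1,M_{i+1},\dots,M_m)$, and let $Q_i=Q\bar M_i/\delta$. Then $M_i$ is uniform on $\{Q_i,Q_i^2,\dots,Q_i^B\}$.

Given the scales, draw independent uniform variables

$$Y_{j,i}\in[\rho^{j-i}M_i,\ 2\rho^{j-i}M_i]\quad(1\le i\le j\le m),\qquad D_i\in[\delta_i,2\delta_i].$$

Instance $I_J$ begins with *waves* $j=1,\dots,J$. Wave $j$ consists of blocks $(j,j),(j,j-1),\dots,(j,1)$ in this order, where block $(j,i)$ has density $q_i$ and weight $Y_{j,i}$. The instance ends with one *trace block* of density $q_i$ and weight $D_i$ for each $i>J$. Every block is cut into the least possible number of equal items of weight at most $w$.

Given the scales, the vector of block weights of $I_J$ is uniform on a box $\mathcal B_J$. Every instance in this box has $\mathrm{OPT}\ge q_J$, and its trace blocks weigh at most $m\eta^2$ in total.

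**Step 2: Simulated answers.** Fix a deterministic algorithm. Identify each function with its vector of grid values. A total is then $g\cdot H$, where $H_i$ is the weight at level $i$.

For each $J$, we answer the algorithm's requests by the following procedure. It builds a list of equations $f\cdot H=Z$. Each equation has its own *pivot* $\pi$, with $f_\pi=1$, and $f$ vanishes at all earlier pivots.

At the start of round $t$, take the span of the earlier vectors $f$ and the $k_t$ requested vectors. Let $V$ be the subspace of this span that vanishes at all existing pivots. The earlier equations are triangular, so $V$ is a complement of the span of the earlier vectors $f$. In particular, $\dim V\le k_t$. While $V\ne\{0\}$, perform the following step.

1. Put $\alpha_i=\max\{g_i:g\in V,\ \|g\|_\infty\le1\}$. Let $\ell$ be the least $i$ with $\alpha_iM_i\ge1$. It exists because some $\alpha_i$ equals 1. Let $g$ be the lexicographically first vector attaining $\alpha_\ell$. Then $\|g\|_\infty=1$, and $|g_i|\le\alpha_i$ for all $i$.
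2. Test whether $\ell\le J$. If **yes**, put $\pi=\ell$ and $Z=Y_{\pi,\pi}$. If **no**, let $\pi$ be the first $i\ge\ell$ maximizing $|g_i|\delta_i$, and put $Z=D_\pi$.
3. Append the equation $f\cdot H=Z$ with $f=g/g_\pi$. Replace $V$ by $\{g'\in V:g'_\pi=0\}$.

Any index with $|g_i|=1$ is at least $\ell$. Hence a no-step has

$$|g_\pi|\delta_\pi\ge\delta, \tag{9}$$

and $g_\pi\ne0$ in both cases. Once $V=\{0\}$, each requested vector is a unique linear combination of the vectors $f$. We answer it with the same combination of the values $Z$. There are at most $K$ steps in total.

**Step 3: Each equation has one dominant term.** Let $\mathcal G$ be the event that the following hold, with (G1) and (G2) required for every $J$ and every step.

- (G1) $\alpha_iM_i\notin[\eta\delta,\ \bar M_i/\eta]$ for all $i$.
- (G2) $|g_i|\delta_i/(|g_{i'}|\delta_{i'})\notin[\eta,1/\eta]$ whenever $i\ne i'$ and $g_ig_{i'}\ne0$.
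- (G3) The distance from each $Y_{j,i}$ and $D_i$ to either end of its range exceeds $2\rho$ times the length of that range.

Condition (G3) fails with probability at most $8m^2\rho$.

For (G1) and (G2), fix $i$ and condition on all variables of the other levels. After $i$ has become a pivot, $\alpha_i=g_i=0$, and there is nothing to check at $i$. Up to and including the step at which it becomes a pivot, all earlier values $Z$ belong to other levels. The pair $(V,g)$ is then determined by the current $\ell$ and the list of earlier triples $(\ell,\pi,\text{outcome})$.

Thus, over all $J$ and all such steps, $(V,g)$ lies in a set of at most $C=C(m,K)$ candidates, and this set does not depend on $M_i$ or $\delta_i$. By the spacing of the scales, each candidate excludes at most one value of $M_i$ and at most $m$ values of $\delta_i$. Therefore

$$\Pr(\mathcal G^c)\le8m^2\rho+m(m+1)C/B.$$

Choose $\rho$ small and $B$ large so that this bound and $m\eta^2$ are both at most $\varepsilon$. These choices do not depend on the algorithm.

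Let $h_i=M_i$ for $i\le J$, and $h_i=\delta_i$ for $i>J$. We claim that on $\mathcal G$ every equation satisfies

$$|f_i|h_i\le\eta h_\pi\qquad(i\ne\pi). \tag{10}$$

In a yes-step, (G1) gives $|g_\pi|h_\pi>\bar M_\ell/\eta$. For $i<\ell$ we have $|g_i|h_i\le\alpha_iM_i<1\le\bar M_\ell$. For $i>\ell$ we have $|g_i|h_i\le\bar M_\ell$.

In a no-step, each $i<\ell$ has $|g_i|h_i\le\alpha_iM_i<\eta\delta$ by (G1), and (9) applies. For $i\ge\ell$, use (G2) and the choice of $\pi$. This proves (10).

**Step 4: Making the simulated answers true.** For each non-pivot level $i$, let $H_i$ be its weight in $I_J$, so that $0\le H_i\le3h_i$. The triangular equations then determine $H$ at the pivots. On $\mathcal G$, induction from the last equation to the first, using (10) and $0\le Z\le2h_\pi$, gives

$$|H_\pi-Z|\le3m\eta h_\pi=\rho^{m+1}h_\pi,\qquad |H_\pi|\le3h_\pi. \tag{11}$$

Define $I'_J$ by changing only the pivot levels of $I_J$. At a pivot $\pi>J$, the trace block receives weight $H_\pi$. At a pivot $\pi\le J$, the blocks receive weights

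$$X_{j,\pi}=Y_{j,\pi}-Y_{j+1,\pi}\quad(\pi\le j<J),\qquad X_{J,\pi}=Y_{J,\pi}+H_\pi-Y_{\pi,\pi}. \tag{12}$$

These weights sum to $H_\pi$. Hence the simulated answers are the true answers on $I'_J$. By (11) and (12), each weight moves by at most $2\rho$ times the length of its range. By (G3), $I'_J\in\mathcal B_J$ on $\mathcal G$.

We next compare the distributions of $I_J$ and $I'_J$. Fix $J$ and the scales. The construction makes sense for arbitrary real block weights, and defines a map $\Phi:I_J\mapsto I'_J$. We claim that $\Phi$ is a bijection that preserves Lebesgue measure.

Define a map $\Psi$ as follows. Given block weights $X$ with level sums $H$, run Step 2 using the true value $f\cdot H$ as $Z$. At a no-step, overwrite the trace weight at level $\pi$ by $f\cdot H$. At a yes-step, overwrite level $\pi$ by

$$X_{j,\pi}\ \longmapsto\ \sum_{j'=j}^{J}X_{j',\pi}+\sum_{i\ne\pi}f_iH_i\qquad(\pi\le j\le J).$$

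The first step is a fixed linear map of determinant 1, and it stores $Z$ as a coordinate of level $\pi$. Later vectors $f$ vanish at $\pi$. So the later steps leave this level unchanged and, for each value of its new coordinates, act on the remaining levels by a map of the same kind. Induction on the number of levels and Fubini's theorem show that $\Psi$ is a measure-preserving bijection.

On $I'_J$, the map $\Psi$ repeats the steps of the simulation, because the simulated equations hold. Its overwrites undo the changes at the pivots, as (12) telescopes. Thus $\Psi\circ\Phi$ is the identity, which proves the claim.

Consequently, $\Pr(\mathcal G,\ I'_J\in E)\le\Pr(I_J\in E)$ for every measurable set $E$. Applying this to the nonnegative function $U-\mathrm{ALG}$ gives

$$\mathbb E[\mathrm{ALG}(I_J)]\le\mathbb E[\mathrm{ALG}(I'_J)\mathbf 1_{\mathcal G}]+\varepsilon U. \tag{13}$$

**Step 5: Extracting a ladder.** Fix an outcome in $\mathcal G$. The run of Step 2 depends on $J$ only through the test outcomes. Within a round, $V$ shrinks, so no $\alpha_i$ increases and $\ell$ does not decrease. Thus all yes-steps of a round precede its no-steps. A run is therefore determined by the number of yes-steps in each round, and there are at most $N$ possibilities.

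Group the indices $J$ into *classes* with the same run. For a class, let $a$ be its largest yes-pivot, or 0 if it has none. The class is the set of $J\ge a$ that are smaller than the index $\ell$ of each of its no-steps. So the classes are intervals, at most one has $a=0$, and at most $N-1$ have $a>0$. Each of the latter starts at $a$.

Let $b$ be the last index of a class. For $a<i\le b$, let $y_i$ be the weight accepted at level $i$ on $I'_b$. Then $\sum_{a<i\le b}y_i\le1$.

Take any $J$ in this class. No level in $(a,b]$ is a pivot. By (12), the instances $I'_J$ and $I'_b$ agree on waves $1,\dots,J-1$ and on the blocks $(J,i)$ with $i>a$. They also give the same answers, so the algorithm acts identically on this common prefix. The prefix contains every non-trace item of $I'_J$ with density above $q_a$. Hence

$$\mathrm{ALG}(I'_J)\le q_a+\sum_{a<i\le J}(q_i-q_a)y_i+\varepsilon U. \tag{14}$$

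Build a ladder by going through the classes in increasing order.

- A class with $a>0$ first contributes the even rung $q_a$.
- Every class then contributes an odd rung. It equals $q_i$ with probability $y_i$ for $a<i\le b$, and equals $\max(L,q_a)$ with the remaining probability.

If no class has $a=0$, start with $s_1=L$. Set all unused rungs to $U$. Then (14) gives

$$\mathrm{ALG}(I'_J)\le\mathbb E\lfloor q_J\rfloor_S+\varepsilon U\qquad\text{for all }J, \tag{15}$$

where the expectation is over the odd rungs.

**Step 6: Averaging.** For a randomized algorithm, apply Steps 2–5 to each value of its coins, using any fixed ladder outside $\mathcal G$. The instances $I_J$ are independent of the coins, so $\mathbb E[\mathrm{ALG}(I_J)]\ge q_J/c$. Now (13) and (15) give (8).

If the totals are fixed, then $\mathcal G$, the instances $I'_J$, and the classes do not depend on the coins. Fix one outcome in $\mathcal G$. Each $I'_J$ is then a fixed instance with $\mathrm{OPT}\ge q_J$. Averaging (15) over the coins gives (8) with non-random even rungs. ∎

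## Complete Proof for FTA

In this section we write $\tau_N=U$. For FTA, this agrees with the formula for $\tau_j$ by (4).

### Proof of Theorem 1

By Lemma 1, it suffices to check (3) for the ladder (5). There are three cases.

If $p=Le^{ct-1}$ with $1/c\le t\le1$, then

$$\mathbb E\lfloor p\rfloor_S\ge\int_0^tL\max(1,e^{cu-1})\,du=p/c.$$

If $\tau_j\le p\le c\tau_j$, then $\lfloor p\rfloor_S\ge\tau_j\ge p/c$.

If $p=\tau_j(1+(c-1)e^{ct})$ with $0\le t\le1$, then

$$\mathbb E\lfloor p\rfloor_S\ge\tau_j+\int_0^t\tau_j(c-1)e^{cu}\,du=p/c.$$

By (4), these cases cover $[L,U]$. ∎

### Proof of Theorem 2

Consider a $c$-accurate ladder with $c>1$ and non-random even rungs $\tau_j$. For a random variable $\xi\ge0$, put $F(z)=\mathbb E[\xi\mathbf 1\{\xi\le z\}]$. For $0<\alpha<\beta$, Fubini's theorem gives

$$\int_\alpha^\beta\frac{F(z)}{z^2}\,dz+\frac{F(\beta)}\beta=\mathbb E\Big[\frac{\xi\,\mathbf 1\{\xi\le\beta\}}{\max(\xi,\alpha)}\Big]\le1. \tag{16}$$

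First take $\xi=s_1$ and $\alpha=L$. Accuracy gives $F(z)\ge z/c$ for $L\le z<\tau_1$. So (16) gives $\ln(\beta/L)+1\le c$ for every $\beta\in(L,\tau_1)$.

Next take $\xi=s_{2j+1}/\tau_j-1$ and $\alpha=c-1$. For $0\le z<\tau_{j+1}/\tau_j-1$, accuracy at $p=\tau_j(1+z)$ gives $F(z)\ge(z-\alpha)/c$. So (16) gives $\ln(\beta/\alpha)\le c$ for every $\beta\in(\alpha,\tau_{j+1}/\tau_j-1)$. Hence

$$\tau_1\le Le^{c-1},\qquad \tau_{j+1}\le\Lambda(c)\tau_j\quad(1\le j<N). \tag{17}$$

These bounds also hold when the ranges for $\beta$ are empty. Multiplying them gives $U/L\le e^{c-1}\Lambda(c)^{N-1}$, so $c\ge c_F$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3

For the upper bound, take $c=c_W$, $s_1=s_2=L$, and $s_3=L(1+(c-1)e^{cu})$. LA then needs only the total weight. The last two cases in the proof of Theorem 1 show that this ladder is $c_W$-accurate. Averaging over $u$ makes the algorithm deterministic.

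For the lower bound, apply the proof of Lemma 2 to a $c$-competitive algorithm, with $m>k$. Every space $V$ that arises consists of the polynomials of degree below $k$ that vanish on some subset of the grid. There are finitely many such spaces. We may therefore take $\rho$ so small that $Q\alpha_i\ge1$ for every nonzero $\alpha_i$ of every such space.

Since $M_i\ge Q$, the index $\ell$ is now the first level at which $V$ does not vanish. A nonzero polynomial of degree below $k$ has fewer than $k$ roots, so $\ell\le k$ at every step. At the first step, $\ell=1$. Thus $s_2=L$, and every even rung is either at most $q_k$ or equal to $U$.

Apply (17) to the last even rung that is at most $q_k$. This gives $U\le\Lambda(c')q_k$. Refine the grid so that $q_k\to L$, and then let $c'\downarrow c$. We obtain $\Lambda(c)\ge U/L$, which means $c\ge c_W$. ∎

## Complete Proof for RTA

Write $T_c\psi(t)=\max\{L,c\int_{t-1}^t\psi\}$. We use the following *comparison principle*. Let $\psi$ and $\chi$ be bounded and measurable on $[0,t_0]$, and zero for $t<0$. Suppose that at each $t\in[0,t_0]$, either $\psi(t)\le\chi(t)$, or both $\psi(t)\le T_c\psi(t)$ and $\chi(t)\ge T_c\chi(t)$. Then

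$$(\psi-\chi)^+(t)\le c\int_0^t(\psi-\chi)^+,$$

so $\psi\le\chi$ by Grönwall's inequality.

Throughout this section, $R=2N-1$.

### Proof of Theorem 4

Set $\phi_c=L$ on $[0,1/c]$. Extend it continuously by solving the delay equation on successive unit intervals. For $t\ge1/c$ we have $\phi_c(t)=c\int_{t-1}^t\phi_c$, because both sides agree at $1/c$ and have the same derivative almost everywhere.

If $c=1$, then $\phi_c=L$ on $[0,\infty)$. If $c>1$, the derivative is positive on $(1/c,1)$. It cannot first vanish at a point $t\ge1$, since there $\phi_c(t)>\phi_c(t-1)$. So $\phi_c$ is strictly increasing after $1/c$. In both cases $\phi_c$ solves (6), and the solution is unique by comparison.

Comparison also shows that $\phi_c$ is nondecreasing in $c$. The identity $\phi_c(R)=c\int_{R-1}^R\phi_c$ then shows that $\phi_c(R)$ is strictly increasing in $c$. It is continuous in $c$ by Grönwall's inequality applied to (6). It equals $L$ at $c=1$ and is at least $Le^{c-1}$. Thus (7) has a unique solution $c=c_R>1$.

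Write $p\in[L,U]$ as $\phi_c(t)$ with $t\in[1/c,R]$. The largest point of $u+\mathbb Z$ that is at most $t$ is uniform on $(t-1,t]$. Almost surely, its image under $\phi_c$ is either 0 or a rung that is at most $p$. Hence

$$\mathbb E\lfloor p\rfloor_S\ge\int_{t-1}^t\phi_c=p/c,$$

and Lemma 1 applies. ∎

### Proof of Theorem 5

By Lemma 2, it suffices to show that a $c$-accurate ladder has $c\ge c_R$. Let $\nu$ be the sum of the distributions of its $R$ rungs. Define

$$\psi(t)=\min\{p\in[L,U]:\nu([L,p])\ge t\}\qquad(0\le t\le R),$$

and $\psi(t)=0$ for $t<0$. Then $\psi$ is nondecreasing, and $\nu$ is the image of Lebesgue measure on $(0,R]$ under $\psi$.

Apart from its atom at 0, the distribution of $\lfloor p\rfloor_S$ has mass at most 1 and is dominated by $\nu$ restricted to $[L,p]$. Its mean is therefore at most the integral over the highest unit of mass of that restriction. With $z=\nu([L,p])$, this gives

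$$p/c\le\mathbb E\lfloor p\rfloor_S\le\int_{z-1}^{z}\psi. \tag{18}$$

If $L\le p<\psi(t)$, then $z<t$, and (18) gives $p\le c\int_{t-1}^t\psi$. Hence $\psi\le T_c\psi$ on $[0,R]$, and comparison gives $\psi\le\phi_c$. Taking $p=U$ in (18),

$$U\le c\int_{R-1}^R\phi_c=\phi_c(R).$$

Therefore $c\ge c_R$. ∎

### Proof of Theorem 6

We have $\ln\Lambda(c)\sim c$ as $c\to\infty$, and $\ln\Lambda(c)\sim e(c-1)$ as $c\downarrow1$. Taking logarithms in (1) and (4) gives the claims for $c_W$ and $c_F$.

Write $c=c_R=\gamma/(1-e^{-\gamma})$ with $\gamma>0$, so that $e^{\gamma t}=c\int_{t-1}^te^{\gamma z}dz$. Comparison gives, for $t\ge0$,

$$Le^{\gamma t-\min(1,\gamma)}\le\phi_c(t)\le Le^{\gamma t}.$$

For the lower bound, we use that it holds directly on $[0,1]$, because $c\ge\gamma$. At $t=R$ we obtain

$$\ln\theta\le R\gamma\le\ln\theta+\min(1,\gamma).$$

Thus $\gamma\sim(\ln\theta)/R$ in both limits. Finally, $c_R\sim\gamma$ as $\gamma\to\infty$, and $c_R-1\sim\gamma/2$ as $\gamma\to0$. ∎

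## Numerical Results

For a single total, put $d=c-1$. Solving the delay equation up to $t=3$ turns (7) into

$$e^{3d+2}-(2d+e)e^{2d+1}+\big(1+(e-1)d+\tfrac12d^2\big)e^d=U/L.$$

The table evaluates this equation together with (1) and (4).

| $U/L$ | No total (OKA) | Total weight (KWA) | Best fixed total (FTA) | Best random total (RTA) |
|---|---|---|---|---|
| 5 | 2.61 | 1.72 | 1.48 | 1.36 |
| 100 | 5.61 | 3.63 | 2.56 | 2.13 |
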